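\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\nq}[2]{\|#1\|^2_{#2}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Dg}{\mathsf{D}}
\newcommand{\Od}{\mathsf{O}}
\allowdisplaybreaks

\begin{document}
\title{Data-Driven Robust Positively Invariant Sets:\\
One-Vector Proofs for State and Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of Ning's data-driven conditions for
ellipsoidal robust positively invariant (RPI) sets of unknown linear
systems. The setting is the original one: the offline input-state data have
full row rank, the offline noise obeys signal-to-noise bounds, and the online
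noise lies in ellipsoids. Each of the three invariance theorems is proved by
evaluating its linear matrix inequality at one vector, built from the
successor state and the unknown offline noise. No auxiliary lemma, Schur
complement, or Young inequality is needed. In the state-feedback case, the
proof is a single identity. In the output-feedback case, where the observer
contains the true system matrices as in the original formulation, the same
evaluation shows that the factors inflating the noise bounds in the two
invariance conditions can be deleted. The conditions for the feedback and
observer gains follow from three evaluations each. A scalar example shows
that the deletion can make an infeasible condition feasible.
\end{abstract}

\section{Introduction}
A robust positively invariant (RPI) set confines the state of a disturbed
system for all future times \cite{blanchini}. Such sets supply the error
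bounds used in tube-based predictive control, under output feedback as well
as state feedback \cite{mayne}. When a model is known, invariant ellipsoids
can be found from linear matrix inequalities (LMIs) \cite{boyd,nazin}.

Several methods replace the model by data. Noisy input-state data are used
for polyhedral sets in \cite{bisoffiInv,mulagaleti}, and for polyhedral and
ellipsoidal sets in \cite{wang}. The method in \cite{dinh} optimizes
invariant ellipsoids from exact data with measured disturbances. Using the
closed-loop parameterization and the type of noise bound found in
\cite{depersis}, Ning \cite{ning} obtained LMIs for three invariant
ellipsoids: one for the state under state feedback, and one each for the
estimation error and the state under output feedback. These are Theorems~1,
3, and~4 of \cite{ning}, and they are the subject of this paper.

The proofs in \cite{ning}, which are the only ones we know, pass through a
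chain of matrix inequalities. A Schur complement removes the multiplier
blocks, Young's inequality introduces the unknown noise, a congruence
rescales the state, and a second Schur complement produces a quadratic form.
This form is evaluated along the dynamics, and the S-procedure is applied.
The output-feedback proofs also use a lemma that bounds the two noise
matrices jointly. Petersen's lemma \cite{petersen,bisoffiPet} can be quoted
in place of Young's inequality, but the rest of the chain then remains.

We show that the chain is unnecessary. Let $M_x\succeq0$ be the
state-feedback LMI, $Q_S$ the shape matrix of the ellipsoid, and $W_0$ the
offline noise. If $x^+$ is the successor of $x$ under the disturbance $w$,
then invariance can be read off from $z^TM_xz\ge0$ at
\begin{equation*}
 z=(Q_S^{-1}x,\ w,\ -p,\ W_0^Tp),\qquad p=Q_S^{-1}x^+ .
\end{equation*}
This vector has classical antecedents. Multiplying an LMI by a factor that
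contains the uncertainty is how the easy directions of the full-block
S-procedure \cite{scherer} and the matrix S-lemma \cite{vanwaarde} work. The
block $-p$ is the usual choice in completing a square. The concluding step,
that a weighted average of numbers at most one is at most one, is the
elementary direction of the S-procedure \cite{boyd}. The LMIs themselves are
due to \cite{ning}. Our contributions are the following.

\begin{itemize}
\item Each invariance theorem of \cite{ning} is proved by one evaluation of
its LMI, with no intermediate matrix inequality
(Theorems~\ref{th:state}, \ref{th:error}, and~\ref{th:true}).

\item The joint noise lemma is eliminated. As a result, the factors
$1+\epsilon$ and $1+\epsilon^{-1}$ that it introduces into the two
output-feedback invariance conditions can both be replaced by one.

\item The two gain-design results of \cite{ning} are proved by adding three
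evaluations each (Proposition~\ref{pr:K} and Theorem~\ref{th:L}). The
invariance proofs do not use them and can be read first.
\end{itemize}
The proposition and the theorems carry the same numbers as in \cite{ning}.

\textit{Notation:}
We write $(z_1,\dots,z_m)$ for a stacked column vector, $|z|$ for the
Euclidean norm, and $\nq{z}{P}=z^TPz$. The symbols $\succ$ and $\succeq$
refer to the definiteness order on symmetric matrices, and blocks determined
by symmetry are marked $*$. For $Q\succ0$, let
$\E(Q)=\{x\mid\nq{x}{Q^{-1}}\le1\}$. To \emph{evaluate} a symmetric block
matrix $M$ at $z=(z_1,\dots,z_m)$ is to compute $z^TMz=\Dg+2\Od$, where
\begin{equation*}
 \Dg=\sum_i z_i^TM_{ii}z_i,\qquad \Od=\sum_{i<j}z_i^TM_{ij}z_j .
\end{equation*}

\section{Preliminaries and Problem Formulation}
\subsection{System Description}
The plant is
\begin{equation}\label{eq:sys}
 x^+=Ax+Bu+w,\qquad y=Cx+v,
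\end{equation}
where $x\in\mathbb{R}^n$, $u\in\mathbb{R}^{n_u}$, $y\in\mathbb{R}^{n_y}$, and
the superscript $+$ marks the next time step. The matrices $A,B,C$ are
unknown. The online noise satisfies $w\in\E(Q_w)$ and $v\in\E(Q_v)$ for given
$Q_w,Q_v\succ0$.

An offline experiment of length $T$ records states, successor states, inputs,
and outputs as the columns of $X_0$, $X_1$, $U_0$, and $Y_0$. With the
unmeasured noise samples collected in $W_0$ and $V_0$, we have
\begin{equation}\label{eq:data}
 X_1-W_0=AX_0+BU_0,\qquad Y_0-V_0=CX_0 .
\end{equation}
The following two assumptions of \cite{ning} are in force throughout.

\begin{assumption}\label{as:snr}
For given $\gamma_w,\gamma_v>0$, the offline noise satisfies
$W_0W_0^T\preceq\gamma_wX_1X_1^T$ and $V_0V_0^T\preceq\gamma_vY_0Y_0^T$.
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $\left[\begin{smallmatrix}X_0\\U_0\end{smallmatrix}\right]$ has
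rank $n+n_u$.
\end{assumption}

Controllability and observability, which are also assumed in \cite{ning},
will not be used. The bound on $V_0$ is needed only in Section~\ref{sec:out}.

\begin{definition}
A set is RPI for a recursion if it contains every successor of each of its
points under every admissible disturbance.
\end{definition}

\subsection{Problem Formulation}
State feedback $u=Kx$ gives the recursion
\begin{equation}\label{eq:sf}
 x^+=(A+BK)x+w .
\end{equation}

\begin{problem}\label{pb:1}
Certify from the data that an ellipsoid $\E(Q_S)$ is RPI for \eqref{eq:sf}.
\end{problem}

For output feedback, \cite{ning} takes $u=K\hat x$ with the observer
$\hat x^+=A\hat x+Bu+L(y-C\hat x)$. The error $e=x-\hat x$ and the state then
obey
\begin{align}
 e^+&=(A-LC)e+w-Lv,\label{eq:e}\\
 x^+&=(A+BK)x-BKe+w.\label{eq:x}
\end{align}

\begin{problem}\label{pb:2}
Certify from the data that $\E(Q_{S_e})$ is RPI for \eqref{eq:e}, and that
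$\E(Q_{\tilde S})$ is RPI for \eqref{eq:x} when $e\in\E(Q_{S_e})$ is counted
as a disturbance.
\end{problem}

This observer contains the true $A,B,C$. Like the results of \cite{ning},
ours concern \eqref{eq:e}--\eqref{eq:x} and do not cover an observer run with
estimated matrices.

The semidefinite programs (SDPs) of \cite{ning} minimize a trace subject to
the LMIs below. We prove each guarantee at every feasible point, and hence at
every minimizer.

\subsection{Mathematical Preliminaries}
We only need to rewrite the two assumptions. By Assumption~\ref{as:rank},
$\left[\begin{smallmatrix}X_0\\U_0\end{smallmatrix}\right]$ has a right
inverse $[\Phi_1\ \Phi_2]$, with $\Phi_1\in\mathbb{R}^{T\times n}$ and
$\Phi_2\in\mathbb{R}^{T\times n_u}$. Fix any such inverse, for instance the
one called $[\Phi_1^\dagger\ \Phi_2^\dagger]$ in \cite{ning}. Multiplying
\eqref{eq:data} by it gives
\begin{equation}\label{eq:ABC}
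 [A\ \ B]=(X_1-W_0)[\Phi_1\ \ \Phi_2],\quad C=(Y_0-V_0)\Phi_1 .
\end{equation}
For a gain $K$ we put $G=\Phi_1+\Phi_2K$, so that $A+BK=(X_1-W_0)G$.
Assumption~\ref{as:snr} says that, for all vectors $p$ and $q$,
\begin{equation}\label{eq:snr}
 |W_0^Tp|^2\le\gamma_w|X_1^Tp|^2,\qquad
 |V_0^Tq|^2\le\gamma_v|Y_0^Tq|^2 .
\end{equation}

\section{State-Feedback Synthesis}
\subsection{State-Feedback Gain Design}
The gain is selected in \cite{ning} by the following condition.

\begin{proposition}\label{pr:K}
Let $Q,R\succ0$, $\delta_1>0$, and $\kappa=1+\delta_1^{-1}$. Suppose that
$\bar P,\bar H\succ0$ and $F_1\in\mathbb{R}^{T\times n}$ satisfy
$X_0F_1=\bar H\succeq2\bar P$ and that
\begin{gather*}
 N_1=\begin{bmatrix}
 \bar P-\kappa\gamma_wX_1X_1^T&X_1F_1\\ *&(1+\delta_1)^{-1}\bar H
 \end{bmatrix},\\
 N_2=\begin{bmatrix}
 \bar H&(U_0F_1)^T&\bar H\\ *&R^{-1}&0\\ *&*&Q^{-1}
 \end{bmatrix},\qquad
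 N_3=\begin{bmatrix}I&F_1\\ *&\bar H\end{bmatrix}
\end{gather*}
are positive semidefinite. Then $P=\bar P^{-1}$ and $K=U_0F_1\bar H^{-1}$
satisfy
\begin{equation*}
 (A+BK)^TP(A+BK)+Q+K^TRK\preceq P .
\end{equation*}
\end{proposition}

\begin{proof}
Fix $x$ and put $\xi=\bar H^{-1}x$, $h=x^T\xi$, $u=Kx$, $x^+=Ax+Bu$, and
$p=Px^+$. Since $x=X_0F_1\xi$ and $u=U_0F_1\xi$, \eqref{eq:data} gives
$x^+=(X_1-W_0)F_1\xi$. Evaluate $N_1$ at $(-p,\xi)$, $N_2$ at
$(\xi,-Ru,-Qx)$, and $\kappa^{-1}N_3$ at $(\kappa W_0^Tp,\xi)$:
\begin{align*}
 0&\le\nq{x^+}{P}-\kappa\gamma_w|X_1^Tp|^2-2p^TX_1F_1\xi
      +\tfrac{h}{1+\delta_1},\\
 0&\le h-\nq{u}{R}-\nq{x}{Q},\\
 0&\le\kappa|W_0^Tp|^2+2p^TW_0F_1\xi+\tfrac{h}{\kappa}.
\end{align*}
Add these, using \eqref{eq:snr} and $(1+\delta_1)^{-1}+\kappa^{-1}=1$. The
result is $\nq{x^+}{P}+\nq{x}{Q}+\nq{u}{R}\le2h$. Finally,
$\bar H\succeq2\bar P$ gives $2\bar H^{-1}\preceq P$, so $2h\le\nq{x}{P}$.
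\end{proof}

\begin{remark}\label{rm:trace}
The SDP in \cite{ning} minimizes $\operatorname{tr}Z$ under the further
constraint
$\left[\begin{smallmatrix}Z&I\\I&\bar P\end{smallmatrix}\right]\succeq0$. At
$(a,b)$ this matrix has the value $a^T(Z-P)a+\nq{b+Pa}{\bar P}$. The
constraint therefore means $Z\succeq P$, and the SDP minimizes
$\operatorname{tr}P$.
\end{remark}

\subsection{Certification of the RPI Set}
The next theorem answers Problem~\ref{pb:1} for an arbitrary gain $K$.

\begin{theorem}\label{th:state}
Let $\alpha\in(0,1)$, $\lambda>0$, and $Q_S\succ0$. If
\begin{equation*}
 M_x=\begin{bmatrix}
 (1-\alpha)Q_S&0&Q_SG^TX_1^T&Q_SG^T\\
 *&\alpha Q_w^{-1}&I&0\\
 *&*&Q_S-\lambda\gamma_wX_1X_1^T&0\\
 *&*&*&\lambda I
 \end{bmatrix}
\end{equation*}
is positive semidefinite, then $\E(Q_S)$ is RPI for \eqref{eq:sf}.
\end{theorem}

\begin{proof}
Let $x\in\E(Q_S)$, $w\in\E(Q_w)$, and $p=Q_S^{-1}x^+$. Evaluate $M_x$ at
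\begin{equation*}
 z=(Q_S^{-1}x,\ w,\ -p,\ W_0^Tp).
\end{equation*}
By \eqref{eq:ABC}, the off-diagonal blocks reproduce the true dynamics:
\begin{equation*}
 \Od=-p^T(X_1Gx+w-W_0Gx)=-p^Tx^+=-\nq{x^+}{Q_S^{-1}} .
\end{equation*}
Adding the diagonal blocks, where $p^TQ_Sp=\nq{x^+}{Q_S^{-1}}$, we get
\begin{align}
 0\le z^TM_xz={}&(1-\alpha)\nq{x}{Q_S^{-1}}+\alpha\nq{w}{Q_w^{-1}}
                  -\nq{x^+}{Q_S^{-1}}\notag\\
 &+\lambda\bigl(|W_0^Tp|^2-\gamma_w|X_1^Tp|^2\bigr).\label{eq:key}
\end{align}
The last term is nonpositive by \eqref{eq:snr}. Hence
$\nq{x^+}{Q_S^{-1}}\le(1-\alpha)+\alpha=1$.
\end{proof}

\begin{remark}
The last block of $z$ explains why steps disappear. A vector $s$ in that
position contributes $\lambda|s|^2+2s^TGx$. The first Schur complement in
\cite{ning} takes the minimizer $s=-\lambda^{-1}Gx$, which does not involve
the noise. Compared with $s=W_0^Tp$, this lowers the value by
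$\lambda|W_0^Tp+\lambda^{-1}Gx|^2$, and Young's inequality is then used to
add the same square back. The two steps undo each other, so neither occurs
when one starts from $s=W_0^Tp$. The second Schur complement is not needed
either, since we never use that $-p$ minimizes anything.
\end{remark}

\begin{remark}
The hypothesis $Q_S\succ0$ excludes no symmetric solution of $M_x\succeq0$.
Evaluation at $(0,-\alpha^{-1}Q_wq,q,0)$, for arbitrary $q$, gives
$Q_S\succeq\alpha^{-1}Q_w$. The corresponding two blocks give
$Q_{S_e}\succeq\alpha_2^{-1}Q_w$ in Theorem~\ref{th:error} and
$Q_{\tilde S}\succeq\beta_3^{-1}Q_w$ in Theorem~\ref{th:true}.
\end{remark}

\section{Output-Feedback Synthesis}\label{sec:out}
Both noise matrices now enter, because \eqref{eq:ABC} gives
\begin{equation}\label{eq:ALC}
 A-LC=(X_1-LY_0)\Phi_1+LV_0\Phi_1-W_0\Phi_1 .
\end{equation}
They are bounded jointly in \cite[Lemma~3]{ning}, at the cost of factors
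$1+\epsilon$ and $1+\epsilon^{-1}$ with $\epsilon>0$. Below, each noise
matrix occupies its own block of a vector, so the separate bounds
\eqref{eq:snr} suffice.

\subsection{Design of the Observer Gain}
For $\delta_2,\epsilon>0$, put $\kappa_w=(1+\delta_2^{-1})(1+\epsilon)$ and
$\kappa_v=(1+\delta_2^{-1})(1+\epsilon^{-1})$. Then
\begin{equation}\label{eq:weights}
 (1+\delta_2)^{-1}+\kappa_w^{-1}+\kappa_v^{-1}=1 .
\end{equation}

\begin{theorem}\label{th:L}
Let $Q_e,R_e,\bar P_e\succ0$ and $F_e\in\mathbb{R}^{n\times n_y}$. Suppose
that
\begin{gather*}
 \Xi=\begin{bmatrix}
 \bar P_e&\Xi_{12}&F_eY_0&\bar P_eQ_e^{1/2}&F_eR_e^{1/2}&\Xi_{16}\\
 *&\frac{1}{1+\delta_2}\bar P_e&0&0&0&0\\
 *&*&\frac{1}{\kappa_v\gamma_v}I&0&0&0\\
 *&*&*&I&0&0\\
 *&*&*&*&I&0\\
 *&*&*&*&*&I
 \end{bmatrix},\\
 N=\begin{bmatrix}I&\Phi_1\\ *&\bar P_e\end{bmatrix}
\end{gather*}
are positive semidefinite, where $\Xi_{12}=(\bar P_eX_1-F_eY_0)\Phi_1$ and
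$\Xi_{16}=\sqrt{\kappa_w\gamma_w}\,\bar P_eX_1$. Then $P_e=\bar P_e^{-1}$ and
$L=P_eF_e$ satisfy
\begin{equation*}
 (A-LC)P_e(A-LC)^T+Q_e+LR_eL^T\preceq P_e .
\end{equation*}
\end{theorem}

\begin{proof}
Fix $p$ and put $q=L^Tp$, $\xi=P_e(A-LC)^Tp$, and
$h=p^T(A-LC)\xi=\nq{\xi}{\bar P_e}$. Evaluate $\Xi$ at
\begin{equation*}
 (-P_ep,\ \xi,\ \kappa_v\gamma_vY_0^Tq,\ Q_e^{1/2}p,\ R_e^{1/2}q,\
  \sqrt{\kappa_w\gamma_w}X_1^Tp),
\end{equation*}
$\kappa_w^{-1}N$ at $(\kappa_wW_0^Tp,\xi)$, and $\kappa_v^{-1}N$ at
$(-\kappa_vV_0^Tq,\xi)$:
\begin{align*}
 0\le{}&\nq{p}{P_e}-\nq{p}{Q_e}-\nq{q}{R_e}-2p^T(X_1-LY_0)\Phi_1\xi\\
       &-\kappa_w\gamma_w|X_1^Tp|^2-\kappa_v\gamma_v|Y_0^Tq|^2
        +\tfrac{h}{1+\delta_2},\\
 0\le{}&\kappa_w|W_0^Tp|^2+2p^TW_0\Phi_1\xi+\tfrac{h}{\kappa_w},\\
 0\le{}&\kappa_v|V_0^Tq|^2-2p^TLV_0\Phi_1\xi+\tfrac{h}{\kappa_v}.
\end{align*}
The terms containing $\Phi_1\xi$ sum to $-2h$ by \eqref{eq:ALC}. Adding the
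three inequalities and using \eqref{eq:snr} and \eqref{eq:weights}, we obtain
$h+\nq{p}{Q_e}+\nq{q}{R_e}\le\nq{p}{P_e}$, which is the claim.
\end{proof}

Remark~\ref{rm:trace} also applies to the objective of the observer SDP in
\cite{ning}, with $P_e$ in place of $P$.

\subsection{Certification of the Estimation-Error RPI Set}
From here on, the gains $K$ and $L$ are arbitrary, and $c_w,c_v\ge1$ are
constants. Theorems~3 and~4 of \cite{ning} are the case $c_w=1+\epsilon$,
$c_v=1+\epsilon^{-1}$ of the next two theorems.

\begin{theorem}\label{th:error}
Let $\alpha_1,\alpha_2,\alpha_3>0$ have sum one, and let
$\lambda_1,\lambda_2>0$ and $Q_{S_e}\succ0$. Suppose that
\begin{equation*}
 M_e=\begin{bmatrix}
 \alpha_1Q_{S_e}&0&0&\Lambda_{14}&\Lambda_{15}&\Lambda_{15}\\
 *&\alpha_2Q_w^{-1}&0&I&0&0\\
 *&*&\alpha_3Q_v^{-1}&-L^T&0&0\\
 *&*&*&\Lambda_{44}&0&0\\
 *&*&*&*&\lambda_2I&0\\
 *&*&*&*&*&\lambda_1I
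 \end{bmatrix}\succeq0,
\end{equation*}
where
\begin{align*}
 \Lambda_{14}&=Q_{S_e}\Phi_1^T(X_1-LY_0)^T,\qquad
 \Lambda_{15}=Q_{S_e}\Phi_1^T,\\
 \Lambda_{44}&=Q_{S_e}-\lambda_1c_w\gamma_wX_1X_1^T
               -\lambda_2c_v\gamma_vLY_0Y_0^TL^T .
\end{align*}
Then $\E(Q_{S_e})$ is RPI for \eqref{eq:e}.
\end{theorem}

\begin{proof}
Let $e\in\E(Q_{S_e})$, $w\in\E(Q_w)$, $v\in\E(Q_v)$, and $p=Q_{S_e}^{-1}e^+$.
Evaluate $M_e$ at
\begin{equation*}
 (Q_{S_e}^{-1}e,\ w,\ v,\ -p,\ -V_0^TL^Tp,\ W_0^Tp).
\end{equation*}
By \eqref{eq:ALC},
\begin{align*}
 \Od&=-p^T\bigl[(X_1-LY_0+LV_0-W_0)\Phi_1e+w-Lv\bigr]\\
    &=-p^Te^+ .
\end{align*}
The first three diagonal blocks contribute at most
$\alpha_1+\alpha_2+\alpha_3=1$. Thus, by \eqref{eq:snr},
\begin{align*}
 \Dg\le{}&1+p^Te^++\lambda_1\bigl(|W_0^Tp|^2-c_w\gamma_w|X_1^Tp|^2\bigr)\\
 &+\lambda_2\bigl(|V_0^TL^Tp|^2-c_v\gamma_v|Y_0^TL^Tp|^2\bigr)
 \le1+p^Te^+ .
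\end{align*}
Hence $0\le\Dg+2\Od\le1-p^Te^+=1-\nq{e^+}{Q_{S_e}^{-1}}$.
\end{proof}

\subsection{Certification of the State RPI Set}
\begin{theorem}\label{th:true}
Let $\beta_1,\beta_2,\beta_3>0$ have sum one, and let $\mu_1,\mu_2>0$ and
$Q_{S_e},Q_{\tilde S}\succ0$. Suppose that
\begin{equation*}
 \tilde M_x=\begin{bmatrix}
 \beta_1Q_{\tilde S}&0&0&\Upsilon_{14}&\Upsilon_{15}&0\\
 *&\beta_2Q_{S_e}^{-1}&0&\Upsilon_{24}&0&\Upsilon_{26}\\
 *&*&\beta_3Q_w^{-1}&I&0&0\\
 *&*&*&\Upsilon_{44}&0&0\\
 *&*&*&*&\mu_1I&0\\
 *&*&*&*&*&\mu_2I
 \end{bmatrix}\succeq0,
\end{equation*}
where
\begin{align*}
 \Upsilon_{14}&=Q_{\tilde S}G^TX_1^T,\qquad
 \Upsilon_{15}=Q_{\tilde S}G^T,\\
 \Upsilon_{24}&=-(X_1\Phi_2K)^T,\qquad
 \Upsilon_{26}=(\Phi_2K)^T,\\
 \Upsilon_{44}&=Q_{\tilde S}-(\mu_1+\mu_2)c_w\gamma_wX_1X_1^T .
\end{align*}
Then $\E(Q_{\tilde S})$ is RPI for \eqref{eq:x} with disturbances
$e\in\E(Q_{S_e})$ and $w\in\E(Q_w)$.
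\end{theorem}

\begin{proof}
Let $x\in\E(Q_{\tilde S})$, $e\in\E(Q_{S_e})$, $w\in\E(Q_w)$, and
$p=Q_{\tilde S}^{-1}x^+$. Evaluate $\tilde M_x$ at
\begin{equation*}
 (Q_{\tilde S}^{-1}x,\ e,\ w,\ -p,\ W_0^Tp,\ -W_0^Tp).
\end{equation*}
The first three diagonal blocks contribute at most
$\beta_1+\beta_2+\beta_3=1$. By \eqref{eq:ABC} and \eqref{eq:snr},
\begin{align*}
 \Od&=-p^T\bigl[(X_1-W_0)(Gx-\Phi_2Ke)+w\bigr]=-p^Tx^+,\\
 \Dg&\le1+p^Tx^++(\mu_1+\mu_2)
      \bigl(|W_0^Tp|^2-c_w\gamma_w|X_1^Tp|^2\bigr)\\
    &\le1+p^Tx^+ .
\end{align*}
Hence $0\le\Dg+2\Od\le1-p^Tx^+=1-\nq{x^+}{Q_{\tilde S}^{-1}}$.
\end{proof}

Theorems~\ref{th:error} and~\ref{th:true} together answer
Problem~\ref{pb:2}. Lowering $c_w$ or $c_v$ adds a positive semidefinite
matrix to each LMI. For fixed gains, the choice $c_w=c_v=1$ therefore admits
every pair of ellipsoids that \cite{ning} admits for any $\epsilon>0$.

\section{Case Study}
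A scalar example shows that this enlargement can be strict. Take $A=0$,
$B=C=1$, $K=0$, and the noise-free offline data
\begin{equation*}
 X_0=Y_0=[1\ \ 0],\qquad X_1=U_0=[0\ \ 1].
\end{equation*}
Both assumptions hold, and $[\Phi_1\ \Phi_2]=I$. Write $s=Q_{\tilde S}>0$.
After a permutation, $\tilde M_x$ splits into positive diagonal entries and
the two blocks
\begin{equation*}
 \begin{bmatrix}\beta_1s&s\\ s&\mu_1\end{bmatrix},\qquad
 \begin{bmatrix}\beta_3/Q_w&1\\ 1&s-(\mu_1+\mu_2)c_w\gamma_w\end{bmatrix}.
\end{equation*}
They are positive semidefinite exactly when $\mu_1\ge s/\beta_1$ and
$s\ge(\mu_1+\mu_2)c_w\gamma_w+Q_w/\beta_3$. Suitable $\mu_1,\mu_2>0$ thus
exist if and only if
\begin{equation}\label{eq:example}
 s\,(1-c_w\gamma_w/\beta_1)>Q_w/\beta_3 .
\end{equation}
Let $\gamma_w=\gamma_v=1/2$. The tuning rule of \cite{ning}, namely
$\epsilon^2=\gamma_v\operatorname{tr}(Y_0Y_0^T)/
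(\gamma_w\operatorname{tr}(X_1X_1^T))$, gives $\epsilon=1$ and $c_w=2$. Then
\eqref{eq:example} fails for all $s>0$ and all admissible weights. With
$c_w=1$ and $(\beta_1,\beta_2,\beta_3)=(3/4,1/8,1/8)$, it holds for every
$s>24Q_w$.

\section{Conclusion}
Under the rank and signal-to-noise assumptions of \cite{ning}, each of its
three invariance theorems follows from the value of the LMI at one vector.
The off-diagonal blocks reproduce the true dynamics, and the diagonal blocks
are controlled by the assumed bounds. The same device proves the two gain
conditions and removes the parameter $\epsilon$ from the output-feedback
invariance conditions.

A natural next step is to apply it to an observer built from estimated
matrices, for which the error recursion also depends on the state.

\begin{thebibliography}{99}
\bibitem{blanchini}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35,
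no.~11, pp.~1747--1767, 1999.

\bibitem{mayne}
D.~Q. Mayne, S.~V. Rakovi\'c, R.~Findeisen, and F.~Allg\"ower, ``Robust
output feedback model predictive control of constrained linear systems,''
\emph{Automatica}, vol.~42, no.~7, pp.~1217--1222, 2006.

\bibitem{boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix
Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{nazin}
S.~A. Nazin, B.~T. Polyak, and M.~V. Topunov, ``Rejection of bounded
exogenous disturbances by the method of invariant ellipsoids,''
\emph{Autom. Remote Control}, vol.~68, no.~3, pp.~467--486, 2007.

\bibitem{bisoffiInv}
A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Controller design for robust
invariance from noisy data,'' arXiv:2007.13181, 2020.

\bibitem{mulagaleti}
S.~K. Mulagaleti, A.~Bemporad, and M.~Zanon, ``Data-driven synthesis of
robust invariant sets and controllers,'' arXiv:2111.09860, 2021.

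\bibitem{wang}
C.~Wang and D.~Angeli, ``Data-driven synthesis of robust positively invariant
sets from noisy data,'' arXiv:2603.22460, 2026.

\bibitem{dinh}
N.~T. Dinh, E.~Dogadin, and A.~Peregudin, ``Globally certified
invariant-ellipsoid control from data,'' arXiv:2609.39937, 2026.

\bibitem{depersis}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization,
optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65,
no.~3, pp.~909--924, 2020.

\bibitem{ning}
Z.~Ning, ``Data-driven synthesis of robust positively invariant sets: From
state feedback to output feedback,'' arXiv:2608.23412, 2026.

\bibitem{petersen}
I.~R. Petersen, ``A stabilization algorithm for a class of uncertain linear
systems,'' \emph{Syst. Control Lett.}, vol.~8, no.~4, pp.~351--357, 1987.

\bibitem{bisoffiPet}
A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via Petersen's
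lemma,'' \emph{Automatica}, vol.~145, Art.~no.~110537, 2022.

\bibitem{scherer}
C.~W. Scherer, ``LPV control and full block multipliers,'' \emph{Automatica},
vol.~37, no.~3, pp.~361--375, 2001.

\bibitem{vanwaarde}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to
feedback controllers: Non-conservative design via a matrix S-lemma,''
arXiv:2006.00870, 2020.
\end{thebibliography}

\end{document}
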